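# AN ITERATION THAT FINDS FIXED POINTS OF NONEXPANSIVE MAPPINGS IN EVERY EUCLIDEAN SPACE BUT NOT IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We construct an iteration $x_{n+1}=W_n(T)x_n$ in which each step is a prescribed finite succession of applications of $T$ and convex combinations, with no bound on the length of the steps. For a nonexpansive mapping $T$ with a fixed point in a Hilbert space, the iterates converge weakly to a fixed point whenever the space is finite dimensional, or $T$ is affine, or $T$ is averaged. However, for one nonexpansive self-mapping of a ball of $\ell^2$ and a suitable starting point, a hyperplane strictly separates all the iterates from the fixed point set. We prove a corresponding result for schemes of Halpern and Tikhonov–Mann type. The cause is that iterating and averaging can turn an almost fixed point into a point of large displacement, with arbitrarily small loss of norm. As an application, a nonexpansive mapping need not have a convex merit function.

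## INTRODUCTION

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping $T:K\to K$ is called:

(i) *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in K$;

(ii) *averaged* if $T=(1-\lambda)I+\lambda N$, where $0<\lambda<1$ and $N:K\to H$ is nonexpansive.

We write $F(T)$ for the set of fixed points of $T$. Variational inequalities and generalized mixed equilibrium problems with inverse strongly monotone operators are, under the usual assumptions, fixed point problems for averaged mappings.

The classical methods for approximating fixed points use two operations: applying $T$ and taking convex combinations. A *word* is a formal expression obtained from the symbol $I$ by finitely many operations
$$W\mapsto TW,\qquad (W_1,\dots,W_r)\mapsto \sum_i\lambda_iW_i\quad\Big(\lambda_i\ge0,\ \sum_i\lambda_i=1\Big).$$
Words can be composed. If $T$ is nonexpansive, the mapping $W(T):K\to K$ defined by a word $W$ is nonexpansive and fixes every point of $F(T)$. The iterations of Mann (1953), Ishikawa (1974) and Schu (1991) all have the form
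$$x_{n+1}=W_n(T)x_n.\tag{1.1}$$

To obtain strong convergence without computing the projections of the CQ method, one adds an anchor $u\in K$, following Halpern (1967):
$$y_n=(1-\alpha_n)x_n+\alpha_nu,\qquad x_{n+1}=(1-\beta_n)x_n+\beta_nV_n(T)y_n.\tag{1.2}$$
Ezeora and Bazuaye (2019), extending work of Shehu (2012), studied such a method for a common solution of a fixed point problem, a variational inequality and an equilibrium problem. When the last two problems are trivial and $0\in K$, their method is (1.2) with $u=0$ and $V_n=T^n$. Their argument, like most in this area, passes through $\|x_n-Tx_n\|\to0$ and the demiclosedness principle.

In the familiar results, the dimension affects only the topology in which (1.1) converges. The following theorem is typical.

**Theorem (Reich (1979), Hilbert space case).** *Let $T:K\to K$ be nonexpansive with $F(T)\ne\emptyset$. If $\beta_n\in[0,1]$ and $\sum\beta_n(1-\beta_n)=\infty$, then $x_{n+1}=(1-\beta_n)x_n+\beta_nTx_n$ converges weakly to a fixed point.*

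The condition on $\beta_n$ is already necessary for the rotation of the plane through a right angle. Norm convergence can fail in infinite dimensions. This was shown for various methods by Genel and Lindenstrauss (1975), Güler (1991), Hundal (2004), Kopecká and Paszkiewicz (2017), and Bauschke and Tung (2026). In each of those examples the iterates still converge weakly to a solution.

This suggests a general question. *If a scheme of the form (1.1) or (1.2) finds fixed points in every Euclidean space, and also for every affine nonexpansive mapping, must it find them, at least weakly, in Hilbert space?*

A positive answer would reduce the convergence theory of these schemes to finite dimensional and linear problems. There is also a reason to expect one. Applying $T$ does not increase $\|x-Tx\|$, and in a bounded set convex combinations of almost fixed points are almost fixed, uniformly in the dimension (Bruck (1981)).

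In this paper we show that the answer is negative for both schemes (Theorems 3.3 and 3.4). The main ingredient is Theorem 3.1: the two operations, used alternately, can completely destroy the property of being almost fixed. The words are constructed for this purpose and are very long, so our results do not conflict with the known theorems on the classical methods.

Three devices in the proof come from earlier work.

- Kirszbraun's theorem was used to construct counterexamples by Genel and Lindenstrauss (1975).
- Turning a vector by many small projections, with almost no loss of norm, underlies the examples of Hundal (2004) and of Kopecká and Paszkiewicz (2017).
- Interpolating a contraction in a space of doubled dimension is familiar from the Kneser–Poulsen problem; see Bezdek and Connelly (2002).

## Preliminaries

We shall use three known results.

**Lemma 2.1** (Kirszbraun (1934), Valentine (1945)). *A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

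**Lemma 2.2** (Opial (1967); see also Bauschke and Combettes (2017)). *Let $T:K\to K$ be nonexpansive, and let $\{x_n\}\subset K$ be bounded with $\|x_n-Tx_n\|\to0$. Then every weak cluster point of $\{x_n\}$ lies in $F(T)$. If also $\|x_n-q\|$ is nonincreasing for every $q\in F(T)$, then $\{x_n\}$ converges weakly.*

**Lemma 2.3** (Xu (2002)). *Suppose that real numbers satisfy $a_{n+1}\le(1-t_n)a_n+t_n\sigma_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup\sigma_n\le0$. Then $\limsup a_n\le0$.*

**Lemma 2.4.** *Let $a_i,b_i$ be finitely many vectors of a Hilbert space $X$ such that $\|b_i\|\le\|a_i\|$ and $\|b_i-b_j\|^2\le\|a_i-a_j\|^2+\eta^2$, where $\eta>0$. Then there is a nonexpansive $\Gamma:X\to X$ with $\Gamma0=0$ and $\|\Gamma a_i-b_i\|\le\eta$ for all $i$.*

*Proof.* Let $e_i$ be orthonormal vectors of $\ell^2$. The assignment $(0,0)\mapsto0$, $(a_i,\eta e_i)\mapsto b_i$ is nonexpansive. Extend it to $X\oplus\ell^2$ by Lemma 2.1 and restrict the extension to $X\oplus\{0\}$. ∎

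A *merit function* for $T$ is a convex function $\Phi:K\to[0,\infty)$ such that $\Phi(Tx)\le\Phi(x)$ for all $x$ and, for bounded sequences,
$$\Phi(v_n)\to0\iff\|v_n-Tv_n\|\to0.$$
We call a nonexpansive mapping with a fixed point *tame* if it is averaged or has a merit function. If $T$ is affine, then $\|x-Tx\|$ is a merit function. If $H$ is finite dimensional or $K$ is compact, then $\operatorname{dist}(x,F(T))$ is one.

Throughout, $Z$ denotes the word $\frac12(I+T)$.

**Lemma 2.5.** *Let $W_n=T^{k_n}\circ U_n\circ Z^{j_n}\circ U_n'$, where $U_n,U_n'$ are words and $j_n,k_n\to\infty$. If $T$ is tame and $\{v_n\}\subset K$ is bounded, then $\|(I-T)W_n(T)v_n\|\to0$.*

*Proof.* Let $Q$ be averaged, with a fixed point $q$. There is $c>0$ such that $c\|v-Qv\|^2\le\|v-q\|^2-\|Qv-q\|^2$ for all $v$. Since the steps along an orbit are nonincreasing,
$$\|Q^kv-Q^{k+1}v\|^2\le\frac{\|v-q\|^2}{c(k+1)}.\tag{2.1}$$
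If $T$ is averaged, apply (2.1) with $Q=T$.

Otherwise let $\Phi$ be a merit function, and put $v_n'=(Z^{j_n}\circ U_n')(T)v_n$. By (2.1) with $Q=Z(T)$ we have $\|v_n'-Tv_n'\|\to0$, so $\Phi(v'_n)\to0$. No word increases $\Phi$. Hence $\Phi(W_n(T)v_n)\to0$, which gives the conclusion. ∎

**Packets and gates.** Let $E=\ell^2$, and let $S$ be the right shift on $\ell^2(\mathbb Z;E)$. A *packet* is a finitely supported element of this space, and the *translates* of a packet $f$ are the packets $S^af$, $a\in\mathbb Z$.

A *gate* with *window* $J$, a finite interval of integers, is a mapping
$$G=S\circ(\Gamma\oplus I)\quad\text{on}\quad\ell^2(J;E)\oplus\ell^2(\mathbb Z\setminus J;E),$$
where $\Gamma$ is nonexpansive and $\Gamma0=0$. A gate is nonexpansive, maps packets to packets, and agrees with $S$ on packets that vanish on $J$.

A *computation* for $G$ is a finite list of packets, each of which is an input, the image under $G$ of an earlier entry, or a convex combination of earlier entries. If every input is changed by at most $\varepsilon$, then so is every entry.

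Let $\mathcal F,\mathcal G$ be finite families of packets. Define $d(\mathcal F,\mathcal G)$ as the infimum of those $\varepsilon$ for which there are a gate and a computation such that:

- every input is a translate of a member of $\mathcal F$, supported to the left of the window;
- for every $g\in\mathcal G$, some entry is within $\varepsilon$ of a translate of $g$ supported to the right of the window. We call this translate a *target*.

The function $d$ need not be symmetric. We write $\mathcal F^{(M)}$ for the union of $M$ copies of $\mathcal F$ whose values lie in mutually orthogonal subspaces of $E$. We omit braces around single packets.

**Lemma 2.6.**

(i) *$d(\mathcal F,\mathcal K)\le d(\mathcal F,\mathcal G)+d(\mathcal G,\mathcal K)$.*

(ii) *If every member of $\mathcal G$ is within $\varepsilon$ of a convex combination of translates of members of $\mathcal F$, then $d(\mathcal F,\mathcal G)\le\varepsilon$.*

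(iii) *$d(\mathcal F,O\mathcal F)=0$ for every orthogonal operator $O$ on $E$.*

(iv) *$d(\mathcal F^{(M)},\mathcal G^{(M)})\le d(\mathcal F,\mathcal G)$.*

*Proof.* (i) Take a gate and a computation for each term on the right. Translate the second pair until its window, entries and targets all lie to the right of those of the first. Let $G$ be the gate that acts in the two windows as the two given gates do. Both lists are computations for $G$.

Between the windows $G$ is the shift. Hence each input of the second computation is obtained from a target of the first by a power of $G$. Join the two computations; the errors add.

(ii) Use $G=S$.

(iii) Apply $O$ at a single site.

(iv) Use the direct sum of $M$ copies of a gate, and identify $E^M$ with $E$. ∎

By (i) and (iii), we may describe families with values in any Euclidean space without specifying its embedding in $E$.

**Lemma 2.7.** *Let $f_i,g_i$, $1\le i\le r$, be packets such that*
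$$\|f_i\|=\|g_i\|,\qquad\langle S^af_i,f_j\rangle\le\langle S^ag_i,g_j\rangle\quad\text{for all }i,j\text{ and }a\in\mathbb Z.$$
*Then $d(\{f_i\},\{g_i\})=0$.*

*Proof.* We may assume that all supports lie in $[0,L]$, and that the values of the $f_i$ are orthogonal to the values of the $g_j$. Fix a smooth nondecreasing function $\phi$ equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$. For large $N$ put $\phi_k=\phi(k/N)$ and
$$x_{i,k}=S^k(f_i\cos\phi_k+g_i\sin\phi_k).$$
Then $\|x_{i,k}\|=\|f_i\|$. With $\rho=\langle S^{k-l}f_i,f_j\rangle$ and $\rho'=\langle S^{k-l}g_i,g_j\rangle$, we have
$$\langle x_{i,k},x_{j,l}\rangle=\rho\cos(\phi_k-\phi_l)+(\rho'-\rho)\sin\phi_k\sin\phi_l.$$
This vanishes if $|k-l|>L$.

Suppose $|k-l|\le L$, and increase both $k$ and $l$ by one. The second term does not decrease. The number $\phi_k-\phi_l$ is $O(N^{-1})$ and changes by $O(N^{-2})$, so the first term changes by $O(N^{-3})$. Thus, uniformly in the indices,
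$$\|x_{i,k+1}-x_{j,l+1}\|^2\le\|x_{i,k}-x_{j,l}\|^2+\eta^2,\qquad\eta=O(N^{-3/2}).$$

The packets $x_{i,k}$ and $S^{-1}x_{i,k+1}$ agree outside $J=[0,N+L]$. Their restrictions to $J$, for $-L-1\le k\le N+L$, therefore satisfy the hypotheses of Lemma 2.4. We obtain a gate with window $J$ such that $\|Gx_{i,k}-x_{i,k+1}\|\le\eta$ for these $k$. Consequently
$$\|G^{N+2L+2}S^{-L-1}f_i-S^{N+L+1}g_i\|\le(N+2L+2)\eta,$$
and the right side tends to $0$ as $N\to\infty$. ∎

**Chains.** Regard packets as Laurent polynomials in a variable $t$, so that $S$ is multiplication by $t$. We also allow further variables $t_1,t_2,\dots$, and always use the $\ell^2$ norm of the coefficients. For a Laurent monomial $\mu$, we call $\langle\mu f,g\rangle$ a *correlation*. A *profile* is a scalar Laurent polynomial of norm one with nonnegative coefficients.

A *chain* is a finite sequence of finite families of Laurent polynomials, each obtained from the preceding one by one of two moves.

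**(C)** Replace $\{f_i\}$ by $\{g_i\}$, where $\|f_i\|=\|g_i\|$ and $\langle\mu f_i,f_j\rangle\le\langle\mu g_i,g_j\rangle$ for all $\mu,i,j$. This move has cost $0$.

**(A)** Pass to a family each of whose members is within $\varepsilon$ of a convex combination of monomial multiples of old members. This move has cost $\varepsilon$.

The cost of a chain is the sum of the costs of its moves. Members may be repeated or discarded at no cost.

**Lemma 2.8.**

(i) *Multiplying a chain by a profile in variables that do not occur in it gives a chain of the same cost.*

(ii) *For all large integers $Q$, the substitution $t_j=t^{Q^j}$ turns a given chain into a chain in $t$ alone, preserving norms and costs. The first and last families $\mathcal F,\mathcal G$ of the new chain satisfy $d(\mathcal F,\mathcal G)\le\varepsilon$, where $\varepsilon$ is the cost.*

*Proof.* (i) Norms are unchanged. Each new correlation is an old correlation multiplied by a correlation of the profile, and the latter is nonnegative.

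(ii) Only finitely many monomials occur in the chain and its convex combinations. For large $Q$ they have distinct images, so norms and costs are preserved. A correlation at $t^a$ after the substitution is the sum of the old correlations at the monomials mapped to $t^a$. Hence the inequalities in (C) persist. Now apply Lemmas 2.6 and 2.7. ∎

## MAIN RESULTS

We first prove the theorem on which the others depend. Let $\delta_m$ be the unit scalar packet at the site $m$, and fix a unit vector $e\in E$.

**Theorem 3.1.** *Let $f$ be a profile in $t$, and let $\varepsilon>0$. There are a gate $G$, a word $U$ and an integer $m$ such that $f$ is supported to the left of the window, $m$ lies to the right of it, and*
$$\|U(G)(fe)-\delta_me\|<\varepsilon.$$
*The window can be placed arbitrarily far to the right.*

To see what this means, let $f$ be a *box* of length $L$, that is, the normalized indicator function of $L$ consecutive sites. A box satisfies
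$$\|S^kf-f\|\le\sqrt{2k/L}\qquad(k\ge0).\tag{3.1}$$
So $G$ moves the unit vector $fe$ by at most $\sqrt{2/L}$, whereas it moves the unit vector $\delta_me$ by $\sqrt2$.

*Proof.* We shall show that $d(f,1)=0$. For a profile $C$ and an angle $\theta$, put
$$v_\theta=(\cos\theta,\sin\theta),\qquad[C,\theta]=(C\cos\theta,\sin\theta).$$
The $\mathbb R^2$-valued polynomial $[C,\theta]$ has norm one. Its correlation with itself at $\mu\ne1$ is $\langle\mu C,C\rangle\cos^2\theta$.

**Step 1.** *Given $M$, $\eta>0$ and an infinite set of variables, there are a profile $C$ and a chain from $1$ to $C^{(M)}$ of cost at most $\eta$, using only these variables.*

First let $M=2$. Put $\gamma=\pi/(2D)$, where $D$ is a large integer. Suppose that we have reached the family $\{hv_{k\gamma},hv_0\}$, where $h$ is a profile and $0\le k<D$. Initially $k=0$ and $h=1$.

Let $s$ be a new variable and $B=R^{-1/2}\sum_{0\le j<R}s^j$. Pass to
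$$\{h[B,(k+1)\gamma],\ h[B,\gamma]\}.$$
This is a move (C). Indeed, correlations at monomials not involving $s$ are unchanged, while the others were zero and are now nonnegative.

Multiply the second member by $N^{-1}\sum_{0\le j<N}s^j$. By (3.1), the result is within
$$\sqrt{2N/R}+N^{-1/2}+(1-\cos\gamma)$$
of $h[B,0]$. Choose $N$, and then $R$, so that this is at most $\gamma^2$. A move (A) of cost $\gamma^2$ gives $\{h[B,(k+1)\gamma],h[B,0]\}$.

Now multiply the second coordinates by $B$. This preserves norms and decreases no correlation. So a move (C) gives $\{hBv_{(k+1)\gamma},hBv_0\}$.

After $D$ rounds we have two orthogonal copies of a profile, at cost $D\gamma^2=\pi^2/(4D)$. This is as small as we wish.

For larger $M$, repeat the construction on each copy in new variables, using Lemma 2.8(i). Use the same chain for every copy, and keep the value spaces of different copies orthogonal. Each repetition doubles the number of copies at arbitrarily small cost.

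**Step 2.** *Let $C_1,\dots,C_{2^D}$ be profiles in pairwise disjoint sets of variables, placed in mutually orthogonal directions. There is a chain from this family to $1$ of cost at most $7/D$.*

Put $\gamma=\pi/(2(D+1))$. After $k$ rounds we shall have $2^{D-k}$ polynomials of the form $[C,k\gamma]$. Their value spaces will be mutually orthogonal, and their sets of variables pairwise disjoint. This holds for $k=0$.

Let $k<D$ and $\theta=k\gamma$, so that $\theta+2\gamma\le\pi/2$. Divide the family into pairs. We treat all pairs simultaneously, in mutually orthogonal value spaces. Replace a pair $[C,\theta]$, $[C',\theta]$ by
$$y=[C,\theta]\otimes[C',\theta+2\gamma],\qquad z=[C,\theta+2\gamma]\otimes[C',\theta],$$
both with values in the same space $\mathbb R^2\otimes\mathbb R^2$.

This is a move (C). All coefficients are nonnegative, and the two old members had zero correlations with each other. Since the variables are disjoint, the self-correlations of $y$ are products of those of its two factors. They therefore dominate those of $[C,\theta]$. Likewise the self-correlations of $z$ dominate those of $[C',\theta]$.

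Put $\omega=\theta+\gamma$ and
$$a=[C,\omega],\quad a'=[C,\omega+\tfrac\pi2],\quad b=[C',\omega],\quad b'=[C',\omega+\tfrac\pi2].$$
Then $y=(a\cos\gamma-a'\sin\gamma)\otimes(b\cos\gamma+b'\sin\gamma)$, and $z$ is given by the same formula with the two signs exchanged. Hence
$$\tfrac12(y+z)=(a\otimes b)\cos^2\gamma-(a'\otimes b')\sin^2\gamma.$$
A move (A) of cost $\sqrt2\gamma^2$ therefore replaces the pair by $a\otimes b$.

Every self-correlation of $a\otimes b$ at a monomial $\mu\ne1$ is at most $\cos^2\omega$, and only finitely many are nonzero. Let $\omega'=\omega-\gamma^2/2$. Let $C''$ be the normalized sum of all monomials in the variables of $C$ and $C'$ whose exponents lie in a large cube. For each fixed monomial $\mu$ in these variables, $\langle\mu C'',C''\rangle\to1$ as the cube grows.

Since $\cos\omega'>\cos\omega$, the passage from $a\otimes b$ to $[C'',\omega']$ is a move (C) when the cube is large enough. A move (A) of cost $\gamma^2/2$ then gives $[C'',\omega]$. This completes the round, at cost at most $2\gamma^2$.

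After $D$ rounds we have one polynomial $[C,\pi/2-\gamma]$, which is within $\gamma$ of the constant $(0,1)$. The total cost is at most $2D\gamma^2+\gamma<7/D$.

**Step 3.** *For every $D$ there is a profile $h$ in $t$ such that*
$$d(f,h^{(M)})\le 9/D\qquad\text{for all }M.\tag{3.2}$$

The point is that $h$ does not depend on $M$, whereas the profile in Step 1 does.

By Step 1 and Lemma 2.8, there is a profile $h$ in $t$ with
$$d(f,h^{(2^D)})\le1/D.\tag{3.3}$$
Fix $h$, and let $M$ be arbitrary. Starting from $1^{(2^D)}$, apply Step 1 to each member, using pairwise disjoint sets of variables other than $t$. At total cost at most $1/D$, the $i$-th member becomes $M$ copies of a profile $C_i$, and all $2^DM$ directions are orthogonal.

Arrange these polynomials in $M$ groups, each containing one copy of every $C_i$. Apply the chain of Step 2 to all the groups simultaneously, in orthogonal value spaces. The cost of a move (A) is a bound for each member separately, so the cost is still at most $7/D$.

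We now have a chain from $1^{(2^D)}$ to $1^{(M)}$ of cost at most $8/D$. Multiply it by $h$ and apply Lemma 2.8(ii). The substitution leaves the first and last families unchanged, so $d(h^{(2^D)},h^{(M)})\le8/D$. Together with (3.3), this gives (3.2).

**Step 4.** *For every profile $h$ in $t$, we have $\inf_Md(h^{(M)},1)=0$.*

Write $d_*(g,g')=\inf_Md(g^{(M)},g')$. By Lemma 2.6(i) and (iv), $d_*$ satisfies the triangle inequality.

Let $g$ be an $\mathbb R^2$-valued packet with nonnegative coordinates, supported in $[0,\infty)$. Let $c$ be the second coordinate of $g(0)$, and obtain $g^\flat$ from $g$ by replacing this one number by $0$. We claim that
$$d_*(g,g^\flat)=0.\tag{3.4}$$

Take $M$ copies of $g$, and denote the coordinates of the $i$-th value space by $(a_i,b_i)$. Use the window $\{-1,0\}$. At the site $-1$, let $\Gamma$ replace $(a_1,\dots,a_M)$ by $(\max_ia_i,0,\dots,0)$. At the site $0$, let it do the same to $(b_1,\dots,b_M)$. All other coordinates are unchanged. This mapping is nonexpansive and fixes $0$.

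Start each copy to the left of the window, and apply the gate until it reaches the position of $g$. Everything has then been moved into the first value space, except for the number $c$ at the site $0$. The average of these $M$ packets has $b_1=\dots=b_M=c/M$ at that site. One more application of the gate gives a packet within $c/M$ of $Sg^\flat$. This proves (3.4).

Now let $h$ be supported in $[0,L]$ with $L\ge1$. Write $h=h_0+h_+$, where $h_0$ is the constant term, and put $g_\theta=h_0v_0+h_+v_\theta$. Let $\theta\ge0$, $\gamma>0$ and $\theta+\gamma\le\pi/2$. A rotation of $\mathbb R^2$ takes $g_\theta$ to $h_0v_\gamma+h_+v_{\theta+\gamma}$. Applying (3.4) to this packet gives
$$d_*(g_\theta,g_{\theta+\gamma})\le1-\cos\gamma\le\gamma^2/2.$$
Take $N$ steps of size $\gamma=\pi/(2N)$ and let $N\to\infty$. We obtain $d_*(h,g_{\pi/2})=0$.

At nonzero shifts, $g_{\pi/2}$ has the same self-correlations as $h_+$. Raise the coefficient $h_1$ of $t$ in $h_+$ to $(h_0^2+h_1^2)^{1/2}$. The result is a profile $h'$ supported in $[1,L]$, and Lemma 2.7 gives $d(g_{\pi/2},h')=0$. Translation and induction on $L$ complete Step 4.

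**Step 5.** Steps 3 and 4 give $d(f,1)\le9/D$ for every $D$. Thus $d(f,1)=0$.

Take a computation with error less than $\varepsilon$. Its inputs are translates of $fe$ to the left of the window, so they are all obtained by powers of $G$ from any one translate lying far enough to the left. The required entry is therefore a word in $G$ applied to that translate. Translating the whole construction completes the proof. ∎

We next place infinitely many such gates inside one mapping.

**Proposition 3.2.** *Let $\varepsilon_n>0$ for $n\ge1$, and let $\sigma\in\{0,1\}$. There are a nonexpansive mapping $T:\ell^2\to\ell^2$ with $T0=0$, orthonormal vectors $p,w_1,w_2,\dots$, and words*
$$W_n=T^{k_n}\circ U_n\circ Z^{n-1}\circ T^{\tau_n},\qquad k_n\ge n,\tag{3.5}$$
*such that, with $z_n=p+w_n$:*

(i) *$\langle q,p\rangle=0$ for every $q\in F(T)$;*

(ii) *$\|z_n-Tz_n\|\ge\sqrt2$;*

(iii) *$\|W_n(T)z_n-z_{n+\sigma}\|\le\varepsilon_n$.*

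*Proof.* The mapping will act on a main line and a sequence of loops. The vector $p$ travels along the main line and is spread into longer and longer boxes. When it meets $w_n$, the overlap is diverted into the $n$-th loop. There Theorem 3.1 compresses it to a single site, after which it returns to $p$.

**Step 1.** *Definition of $T$.*

The data are integers $R_n\ge2$ and $\ell_n\ge2$, and gates $G_n$ with windows in $[1,\ell_n-1]$. They will be chosen in Step 3. Put
$$L_0=1,\qquad L_n=R_nL_{n-1},\qquad c_1=1,\qquad c_{n+1}=c_n+1+2L_n.$$
The *taps* of the $n$-th junction are the sites $c_n+1+jL_{n-1}$, $0\le j<R_n$. They lie strictly between $c_n$ and $c_{n+1}$.

The space is
$$H=\ell^2(\{0,1,2,\dots\})\oplus\bigoplus_{n\ge1}\ell^2([1,\ell_n];E),$$
which is isometric to $\ell^2$. We call the first summand the main line and the others the loops. Given $(x,y_1,y_2,\dots)\in H$, let $s_n=x(c_n)/\sqrt{R_n}$. Define its image $(x',y_1',y_2',\dots)$ by
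$$x'(0)=\Big(\sum_n\|y_n(\ell_n)\|^2\Big)^{1/2},\qquad
x'(k+1)=\begin{cases}0,&k=c_n,\\ \max\{x(k),s_n\},&k\text{ a tap of junction }n,\\ x(k),&\text{otherwise},\end{cases}$$
$$y_n'(1)=\Big(\sum_{k\text{ a tap of junction }n}\min\{x(k),s_n\}^2\Big)^{1/2}e,\qquad y_n'(k)=(G_ny_n)(k)\quad(2\le k\le\ell_n).$$
Here $y_n$ is extended by zero. The last formula does not involve $y_n(\ell_n)$.

The mapping $x(c_n)\mapsto(s_n,\dots,s_n)\in\mathbb R^{R_n}$ is an isometry. The mapping $(a,b)\mapsto(\max\{a,b\},\min\{a,b\})$ is nonexpansive, as are norms and gates. Now $T$ is a composition of direct sums of these mappings and relabellings of coordinates. Hence it is nonexpansive, and clearly $T0=0$.

**Step 2.** *The orbit of $p$, and the proof of (i) and (ii).*

Let $p=w_0=\delta_0$ on the main line. For $n\ge1$, let $w_n$ be the box of length $L_n$ on $[c_n+2,c_n+1+L_n]$. These vectors are orthonormal. We claim that, for $n\ge0$,
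$$T^kw_n=S^kw_n\quad(0\le k\le L_n),\qquad T^{2L_n}w_n=w_{n+1},\tag{3.6}$$
and that the loops remain empty throughout.

When $s_j=0$, nonnegative entries pass through the taps of junction $j$ unchanged. So the box is shifted until its right end reaches $c_{n+1}$, which takes $L_n$ steps. In each of the next $L_n$ steps, the value $L_{n+1}^{-1/2}$ is written just after every tap of junction $n+1$. The taps are $L_n$ apart, so during these steps no previously written entry is on a tap. All the minima are therefore zero, and the written entries finally fill the support of $w_{n+1}$. This proves (3.6).

In particular,
$$T^{\tau_n}p=w_n,\qquad\text{where }\tau_n=2(L_0+\dots+L_{n-1}).$$
Also $Tz_n=\delta_1+Sw_n$, which gives (ii).

Let $(x,y_1,\dots)$ be a fixed point. Then $x(c_1)=x(0)\ge0$. Moreover $x(c_n+2)\ge x(c_n)/\sqrt{R_n}$, and $x$ is nondecreasing on $[c_n+2,c_{n+1}]$. By induction, $x\ge x(0)L_n^{-1/2}$ on this interval, which has $2L_n$ sites. Since $x$ is square summable, $x(0)=0$. This proves (i).

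**Step 3.** *Choice of the data and proof of (iii).*

Suppose that $R_1,\dots,R_{n-1}$ have been chosen and that $L=L_{n-1}$ satisfies
$$\sqrt{2(n-1)/L}\le\varepsilon_n/3.\tag{3.7}$$
This is trivial for $n=1$. Let $b$ be the box on $[1,L]$ multiplied by $e$. Theorem 3.1 gives a gate $G_n$ with window to the right of $L+n$, a word $U_n$ and a site $m_n$ to the right of the window, such that
$$\|U_n(G_n)b-\delta_{m_n}e\|\le\varepsilon_n/3.\tag{3.8}$$
Choose $\ell_n^0\ge m_n+n$ so that every packet in this computation is supported in $[1,\ell_n^0-1]$.

None of these objects depends on $R_n$, and neither does $\tau_n$. Put
$$\ell_n=\begin{cases}\ell_n^0,&\sigma=0,\\ m_n-1+2L_n,&\sigma=1,\end{cases}\qquad k_n=\ell_n-m_n+1.$$
For large $R_n$ we have $\ell_n\ge\ell_n^0$ and $k_n\ge n$.

We follow the four factors of (3.5) in turn. Below, $x\oplus y$ has $x$ on the main line, $y$ in the $n$-th loop, and zero elsewhere. The symbol $o(1)$ refers to $R_n\to\infty$.

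*(a) The factor $T^{\tau_n}$.* Take $R_n$ so large that $\tau_n\le L_n$, and start from $p+w_n$. The part $w_n$ is shifted, while the part $p$ follows its orbit (3.6) and enters junction $n$ during the last $L$ steps.

During those steps $s_n=L_n^{-1/2}$. The shifted box $w_n$ has this same height and covers all but at most $\tau_n+1$ of the taps. Thus each of the $L$ entries sent into the loop is a multiple of $e$ with coefficient between $L^{-1/2}(1-(\tau_n+1)/R_n)^{1/2}$ and $L^{-1/2}$. At the end these entries occupy $[1,L]$, and the main line holds $\max\{w_n,S^{\tau_n}w_n\}$. Hence
$$\|T^{\tau_n}z_n-w_n\oplus b\|=o(1).$$

*(b) The factor $Z^{n-1}$.* Suppose that $x$ is a convex combination of the packets $S^kw_n$, $0\le k<L_n$, and that $y(\ell_n)=0$. Then
$$T(x\oplus y)=Sx\oplus G_ny.\tag{3.9}$$
The box $b$ does not reach the window in $n-1$ steps. So (3.1), (3.7) and (3.9) give
$$\|Z^{n-1}(T)(w_n\oplus b)-w_n\oplus b\|\le\varepsilon_n/3+o(1).$$

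*(c) The factor $U_n$.* For large $R_n$, (3.9) applies throughout the evaluation of $U_n$. Thus $U_n(T)(w_n\oplus b)=U_n(S)w_n\oplus U_n(G_n)b$. The operator $U_n(S)$ is a convex combination of powers of $S$ that does not depend on $R_n$. By (3.1) and (3.8),
$$\|U_n(T)(w_n\oplus b)-w_n\oplus\delta_{m_n}e\|\le\varepsilon_n/3+o(1).$$

*(d) The factor $T^{k_n}$.* The packet $\delta_{m_n}e$ travels to the end of the loop, and at step $k_n$ it appears as $p$. Hence
$$T^{k_n}(w_n\oplus\delta_{m_n}e)=p+T^{k_n}w_n.$$
If $\sigma=1$, this equals $z_{n+1}$ by (3.6). If $\sigma=0$, then $k_n$ is independent of $R_n$, and this is within $o(1)$ of $z_n$.

All four factors are nonexpansive, so
$$\|W_n(T)z_n-z_{n+\sigma}\|\le2\varepsilon_n/3+o(1).$$
The estimates do not depend on the data with index greater than $n$. Choose $R_n$ so large that (iii) holds, and that (3.7) holds with $n+1$ in place of $n$. This completes the induction. ∎

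We can now answer the question of the Introduction.

**Theorem 3.3.** *There is a sequence of words $W_n$ for which the iteration (1.1) has the following properties.*

(a) *For every tame mapping $T$ on a closed convex subset of a Hilbert space, and every starting point, $\{x_n\}$ converges weakly to a fixed point. This includes every nonexpansive mapping with a fixed point that is affine, or averaged, or acts in a finite dimensional Hilbert space.*

(b) *There are a nonexpansive self-mapping $T$ of a closed ball of $\ell^2$, a starting point and a unit vector $p$ such that $\emptyset\ne F(T)\subset p^\perp$ and*
$$\langle x_n,p\rangle\ge\tfrac9{10},\qquad\|x_n-Tx_n\|\ge1\qquad\text{for all }n.$$
*In particular, the closed convex hull of the iterates contains no fixed point.*

*Proof.* Apply Proposition 3.2 with $\sigma=1$ and $\varepsilon_n=2^{-n}/10$.

(a) The distances from $x_n$ to each fixed point are nonincreasing. Lemma 2.5 gives $\|x_n-Tx_n\|\to0$, and Lemma 2.2 applies.

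(b) Restrict the mapping of Proposition 3.2 to the ball of radius $2$ about $0$, which is invariant. Take $x_1=z_1$. By (iii) and induction, $\|x_n-z_n\|\le1/10$ for all $n$. The assertions now follow from (i) and (ii). ∎

**Theorem 3.4.** *Let $\alpha_n,\beta_n\in(0,1]$ satisfy $\alpha_n\to0$ and $\sum\alpha_n\beta_n=\infty$. There are words $V_n$, depending on these parameters, for which the iteration (1.2) has the following properties.*

(a) *For every tame $T:K\to K$ and all $u,x_1\in K$, the sequence $\{x_n\}$ converges strongly to $P_{F(T)}u$, the fixed point nearest to $u$.*

(b) *There are a nonexpansive self-mapping $T$ of a closed ball $K\subset\ell^2$ and an anchor $u\in K$ such that, for every $x_1\in K$, some weak cluster point of $\{x_n\}$ is not a fixed point.*

*Proof.* Divide the positive integers into consecutive finite intervals $I_1,I_2,\dots$ with $\sum_{n\in I_j}\alpha_n\beta_n\ge1$. Apply Proposition 3.2 with $\sigma=0$ and $\varepsilon_j=1/(j|I_j|)$. Put $V_n=W_j$ for $n\in I_j$.

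For any nonexpansive $T$ and any $q\in F(T)$, we have $\|x_n-q\|\le\max\{\|x_1-q\|,\|u-q\|\}$ and
$$\|x_{n+1}-q\|^2\le(1-\alpha_n\beta_n)\|x_n-q\|^2+2\alpha_n\beta_n\langle u-q,y_n-q\rangle.$$
Since $y_n-x_n\to0$, Lemma 2.3 shows that
$$\limsup\langle u-q,x_n-q\rangle\le0\quad\Longrightarrow\quad x_n\to q.\tag{3.10}$$

(a) Let $q=P_{F(T)}u$. By Lemmas 2.5 and 2.2, every weak cluster point of $\{V_n(T)y_n\}$ is a fixed point. Hence $\limsup\langle u-q,V_n(T)y_n-q\rangle\le0$. Also
$$\langle u-q,x_{n+1}-q\rangle=(1-\beta_n)\langle u-q,x_n-q\rangle+\beta_n\langle u-q,V_n(T)y_n-q\rangle.$$
Since $\sum\beta_n=\infty$, Lemma 2.3 and (3.10) give $x_n\to q$.

(b) Let $T$ be the mapping of Proposition 3.2, restricted to the ball $K$ of radius $2$ about $0$. Let $u=2p$. Since $F(T)\subset p^\perp$, it suffices to show that $\limsup\langle x_n,p\rangle>0$.

Suppose not. Then (3.10), with $q=0$, gives $x_n\to0$. Let $n\in I_j$. Since $\|u-z_j\|^2=2$,
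$$\|y_n-z_j\|^2=(1-\alpha_n)\|x_n-z_j\|^2+2\alpha_n-\alpha_n(1-\alpha_n)\|x_n-u\|^2.$$
Moreover $\|V_n(T)y_n-z_j\|\le\|y_n-z_j\|+\varepsilon_j$, and $\|y_n-z_j\|\le4$. Therefore
$$\|x_{n+1}-z_j\|^2-\|x_n-z_j\|^2\le\alpha_n\beta_n\Big[2-\|x_n-z_j\|^2-(1-\alpha_n)\|x_n-u\|^2\Big]+9\varepsilon_j.$$
As $x_n\to0$ and $\|z_j\|^2=2$, the bracket tends to $-4$.

Sum over $n\in I_j$. The left side telescopes and tends to $0$ as $j\to\infty$. For large $j$ the right side is at most $-3+9/j$. This contradiction completes the proof. ∎

## Application

Consider the optimization problem
$$\min_{x\in H}\varphi(x),\tag{4.1}$$
where $\varphi$ is proper, convex and lower semicontinuous and has a minimizer $q$. Let $T$ be the proximal mapping of $\varphi$, and put
$$\Phi(x)=\min_y\Big\{\varphi(y)+\tfrac12\|x-y\|^2\Big\}-\varphi(q).$$
The function $\Phi$ is convex, and its gradient $I-T$ is nonexpansive (Bauschke and Combettes (2017)). Hence
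$$0\le\Phi(Tx)\le\Phi(x)-\tfrac12\|x-Tx\|^2,\qquad\Phi(x)\le\|x-Tx\|\,\|x-q\|.$$
So $\Phi$ is a merit function. Progress on (4.1), measured by $\Phi$, is never lost by further iteration and averaging. Our construction shows that general fixed point problems have no such measure of progress.

**Corollary 4.1.** *There are a nonexpansive self-mapping $T$ of a closed ball of $\ell^2$ and points $v_n$ with $\|v_n-Tv_n\|\to0$, such that every convex $T$-invariant set containing some $v_n$ also contains a point $x$ with $\|x-Tx\|\ge1$. This mapping has no merit function, even if convexity is weakened to convexity of the sublevel sets.*

*Proof.* Take $T$ from Theorem 3.3(b), and put $v_n=(Z^{n-1}\circ T^{\tau_n})(T)z_n$. By (2.1), $\|v_n-Tv_n\|\to0$. A convex invariant set containing $v_n$ contains $W_n(T)z_n$. This point is within $1/10$ of $z_{n+1}$, so its displacement is at least $1$.

If $\Phi$ were a merit function, in either sense, the sets $\{\Phi\le\Phi(v_n)\}$ would be convex and invariant. Then $\Phi(W_n(T)z_n)\le\Phi(v_n)\to0$, which is impossible. ∎

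**Remark 4.2.** Divide each step (3.5) into two, applying first $T^{\tau_n}$ and then the remaining factors. Part (a) of Theorem 3.3 still holds, because powers of $T$ do not increase displacement. In part (b) the new intermediate points have inner product at most $1/10$ with $p$, since $\langle T^{\tau_n}z_n,p\rangle=0$. The refined sequence therefore has no weak limit at all.

**Remark 4.3.** Words commute with translations of the space, so the anchor in Theorem 3.4(b) can be moved to the origin. The scheme is then that of Ezeora and Bazuaye (2019), with trivial equilibrium and variational problems and with $V_n(T)$ in place of $T^n$. The theorem makes no assertion about the choice $V_n=T^n$ itself.

**Prototypes.** Theorem 3.4 applies to the parameters $\alpha_n=1/n$, $\beta_n=n/(2(n+1))$ proposed by Ezeora and Bazuaye (2019). It also applies to $\alpha_n=1/(n+1)$, $\beta_n=1$, for which $\{y_n\}$ is an iteration of Halpern type.

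## REFERENCES

Bauschke H. H., Combettes P. L. (2017). Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer.

Bauschke H. H., Tung T. T. (2026). Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491.

Bezdek K., Connelly R. (2002). Pushing disks apart: the Kneser–Poulsen conjecture in the plane, J. Reine Angew. Math. 553, 221–236.

Bruck R. E. (1981). On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces, Israel J. Math. 38, 304–314.

Ezeora J. N., Bazuaye F. E. (2019). Iterative approximation of common solution of three classes of nonlinear problems, Scientia Africana 18 (3), 143–162.

Genel A., Lindenstrauss J. (1975). An example concerning fixed points, Israel J. Math. 22, 81–86.

Güler O. (1991). On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim. 29, 403–419.

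Halpern B. (1967). Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73, 957–961.

Hundal H. S. (2004). An alternating projection that does not converge in norm, Nonlinear Anal. 57, 35–61.

Ishikawa S. (1974). Fixed points by a new iteration method, Proc. Amer. Math. Soc. 44, 147–150.

Kirszbraun M. D. (1934). Über die zusammenziehende und Lipschitzsche Transformationen, Fund. Math. 22, 77–108.

Kopecká E., Paszkiewicz A. (2017). Strange products of projections, Israel J. Math. 219, 271–286.

Mann W. R. (1953). Mean value methods in iteration, Proc. Amer. Math. Soc. 4, 506–510.

Opial Z. (1967). Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73, 591–597.

Reich S. (1979). Weak convergence theorems for nonexpansive mappings in Banach spaces, J. Math. Anal. Appl. 67, 274–276.

Schu J. (1991). Weak and strong convergence to fixed points of asymptotically nonexpansive mappings, Bull. Austral. Math. Soc. 43, 153–159.

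Shehu Y. (2012). Iterative method for fixed point problem, variational inequality and generalized mixed equilibrium problems with applications, J. Global Optim. 52, 57–77.

Valentine F. A. (1945). A Lipschitz condition preserving extension for a vector function, Amer. J. Math. 67, 83–93.

Xu H. K. (2002). Iterative algorithms for nonlinear operators, J. London Math. Soc. 66, 240–256.
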